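# Spiked conjugate kernels and linear equivalence in deep equilibrium networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep equilibrium (DEQ) network applies one weight matrix repeatedly until its features reach a fixed point. Existing spectral theory for its Conjugate Kernel (CK) sends the width to infinity first, while the methods for feedforward networks of linear width need fresh weights in every layer. We determine the CK spectrum of a nonlinear DEQ network whose width is proportional to the sample size. For odd activations, contractive Gaussian weights and deterministic, nearly orthogonal inputs, every eigenvalue is within $o(1)$ of its counterpart for a noisy linear network with the same recurrent weights. This gives explicit formulas for the bulk, the spike eigenvalues, their eigenvector alignments and their phase transition. Weight tying can destroy a spike that is retained by a one-layer network with the same width and mean kernel. The main tool is a comparison theorem for smooth matrix-valued functions of a Gaussian vector, which needs neither independent rows nor independent columns.

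## 1 Introduction

A deep equilibrium (DEQ) network [BKK19] defines the features of an input as the fixed point of one nonlinear layer. It is an infinitely deep network whose layers share a weight matrix. The Gram matrix of its features is the *conjugate kernel* (CK). The spectrum of the CK governs the training of a linear readout, and its leading eigenvectors show which structure in the data the network preserves.

For feedforward networks, this spectrum is well understood when width and sample size are proportional [PW17, LLC18, FW20, WWF24]. There, the neurons of a layer are independent given the previous layer. A DEQ network has no such independence: every neuron depends on every other, and for a fixed data set the samples are coupled through the weights as well. To our knowledge, neither the bulk nor the outliers of its CK have been determined in this regime. We address two questions.

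- **Reuse of weights.** In a feedforward network, the nonlinear part of the activation acts on the spectrum like independent noise. In a DEQ network, this part is fed back through the matrix that generated it.

  *Does it still act like independent noise, down to individual eigenvalues?*

- **Implicit versus explicit networks.** At infinite width, the CK of a DEQ network on Gaussian mixtures can be matched by a shallow explicit network [LLF+24].

  *At linear width, do the two networks retain the same signal?*

### 1.1 Our Contributions

- **A linear equivalent for the whole spectrum.** We answer the first question affirmatively, matching all $n$ ordered eigenvalues of the CK with those of a linear model (Theorem 1).
- **The spike phase transition.** We compute the bulk, the leading outliers and their eigenvector alignments (Theorem 2). The answer to the second question is negative: weight tying multiplies the misalignment of a spike eigenvector by an explicit factor larger than one (Corollary 3).
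- **Spectral comparison without independence.** A matrix-valued function of a Gaussian vector whose Hessian has the form produced by entrywise nonlinearities has asymptotically the same eigenvalues as a Gaussian matrix with the same mean and covariance (Theorem 6).

The network results concern smooth odd activations, such as $\tanh$, under the usual contraction condition. We do not treat ReLU or trained weights, and we do not give convergence rates.

### 1.2 Related Works

**Kernels of equilibrium networks.** Infinite-width kernels were derived in [FK23, GHLG23], and their spectra on Gaussian mixtures in [LLF+24]. For ReLU networks and more general data, [LXW+23] bound the smallest CK eigenvalue when the width is at least quadratic in $n$. [AS22] use random matrix theory to study the stability of DEQ networks at initialization.

**Eigenvalues of nonlinear random matrices.** For feedforward networks, the bulk was found in [PW17, LLC18, FW20], and outliers were studied in [BP22, WWF24, CWKM26]. The closest result is [WWF24], which obtains spikes by comparing with a linear model of equal covariance and then linearizing that covariance in operator norm. Our proof has the same two steps. Their comparison requires independent rows and their covariance is an explicit Gaussian integral, and neither holds here.

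**Linear equivalence in recurrent networks.** Shen and Hu [SH25] proposed that the population covariance of a nonlinear recurrent network is that of a noisy linear network. Clark [Cla26] derived this by a non-rigorous cavity method, with an error of order one in Frobenius norm. Our Lemma 11 is a rigorous equilibrium version of that calculation. An error of this size could still create outliers, which we exclude by a separate argument.

**Comparison methods.** Two Gaussian integrations by parts underlie the second-order Poincaré inequalities of [Cha09, NPR09]. For sums of independent matrices, [BvH24] prove universality of the spectrum by bounding an interpolation error in terms of the spectral statistic itself. Theorem 6 combines these two ideas. Bounding a matrix chaos through its flattenings, as in Lemma 12, is also a known technique [BLNvH25].

## 2 Results for deep equilibrium networks

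### 2.1 A linear equivalent for the CK matrix

Given inputs $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, the features $H\in\mathbb R^{N\times n}$ and the CK matrix are defined by

$$H=\sigma(WH+UX),\qquad K=\tfrac1N H^\top H. \tag{1}$$

We write $K_0=X^\top X$ and list eigenvalues $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ in decreasing order.

**Assumption 1.** We have $n/N\to\gamma\in(0,\infty)$. The entries of $U\in\mathbb R^{N\times d}$ and $W\in\mathbb R^{N\times N}$ are independent, with $U_{ij}\sim\mathcal N(0,1)$ and $W_{ij}\sim\mathcal N(0,g^2/N)$ for a fixed $g\ge0$.

**Assumption 2.** The matrix $X$ is deterministic with unit columns, $\|K_0\|$ is bounded, and $\tau_n:=\max_{\alpha\ne\beta}|x_\alpha^\top x_\beta|\to0$.

**Assumption 3.** The activation $\sigma$ is odd, nonconstant and $C^2$, with $\sigma'$ and $\sigma''$ bounded. With $L=\|\sigma'\|_\infty$, we have $2gL<1$.

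Fix $\bar w\in(2g,1/L)$. With probability at least $1-e^{-cN}$ we have $\|W\|\le\bar w$, and then (1) has a unique solution by contraction.

Let $\xi\sim\mathcal N(0,1)$. The map $\Psi(q)=1+g^2\,\mathbb E\sigma(\sqrt q\xi)^2$ satisfies $|\Psi'|\le g^2L^2<1/4$, so it has a unique fixed point $q\ge1$. Define

$$b=\mathbb E\sigma'(\sqrt q\xi),\qquad \sigma_\perp(t)=\sigma(t)-bt,\qquad \rho^2=\mathbb E\sigma_\perp(\sqrt q\xi)^2,\qquad a=b^2g^2 .$$

Let $G\in\mathbb R^{N\times n}$ be an independent standard Gaussian matrix, and set

$$S=(I-bW)^{-1},\qquad \Sigma=b^2K_0+\rho^2I,\qquad \widetilde H=SG\Sigma^{1/2},\qquad \widetilde K=\tfrac1N\widetilde H^\top\widetilde H .$$

Thus $\widetilde H$ has the law of the solution of the linear equation $\widetilde H=b(W\widetilde H+UX)+\rho\,\Xi$, where $\Xi$ is independent standard Gaussian noise.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For any deterministic symmetric matrices $Q\in\mathbb R^{n\times n}$ of bounded norm,*

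$$\max_{1\le i\le n}\big|\lambda_i(K+Q)-\lambda_i(\widetilde K+Q)\big|\to0\quad\text{in probability.}$$

*Moreover, $\|\mathbb E[K\mid W]-\Sigma/(1-a)\|\to0$ in probability.*

For example, if $\gamma<1$ then $\lambda_n(K)\ge\rho^2(1-\sqrt\gamma)^2/(1+2\sqrt a)^2-o_{\mathbb P}(1)$. For nonlinear $\sigma$, width $(1+\varepsilon)n$ therefore already gives a well-conditioned CK.

### 2.2 Spike eigenvalues and eigenvectors

**Assumption 4.** We have $b\ne0$, and the spectral law of $K_0$ converges weakly to $\mu_0$. For a fixed $r\ge0$, the top $r$ eigenvalues of $K_0$ converge to $\theta_1>\dots>\theta_r>\max\operatorname{supp}\mu_0$, with unit eigenvectors $v_1,\dots,v_r$. The largest distance from the other eigenvalues to $\operatorname{supp}\mu_0$ tends to zero.

Let $\nu$ be the image of $\mu_0$ under $t\mapsto b^2t+\rho^2$, let $\nu_+=\max\operatorname{supp}\nu$, and let $\ell_i=b^2\theta_i+\rho^2$. For $\ell>\nu_+$, define

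$$\psi(\ell)=\gamma\int\frac{t\,d\nu(t)}{\ell-t},\qquad \psi_2(\ell)=\gamma\int\frac{t^2\,d\nu(t)}{(\ell-t)^2},\qquad \varphi_0=\frac{1-\psi_2}{1+\psi}.$$

On the half-line where $4a\psi(\ell)<(1-a)^2$, define also

$$\Delta=\sqrt{(1-a)^2-4a\psi},\qquad e=\frac{2(1+\psi)}{1-a-2a\psi+\Delta},\qquad \kappa=\frac{1+a+a^2e}{\Delta}, \tag{2}$$

$$z(\ell)=\ell\,e(\ell),\qquad \varphi(\ell)=1-\kappa(\ell)\big(1-\varphi_0(\ell)\big). \tag{3}$$

By Lemma 13, the set where $\varphi$ is defined and positive is a half-line $(\ell_c,\infty)$.

**Theorem 2.** *Suppose Assumptions 1–4 hold, and let $\mathcal I=\{i\le r:\ell_i>\ell_c\}$. The following limits hold in probability.*

*(a) The spectral law of $K$ converges weakly to the compactly supported law $\mu$ determined by*

$$\int\frac{x\,d\mu(x)}{z(\ell)-x}=\int\frac{t\,d\nu(t)}{\ell-t}\qquad\text{for all large }\ell. \tag{4}$$

*Its right edge is $z_+=\lim_{\ell\downarrow\ell_c}z(\ell)$.*

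*(b) If $i\in\mathcal I$, then $\lambda_i(K)\to z(\ell_i)>z_+$. For every other fixed $i$, $\lambda_i(K)\to z_+$.*

*(c) For $i\in\mathcal I$, let $\widehat v_i$ be a unit eigenvector of $K$ for $\lambda_i(K)$. For any deterministic unit vectors $v\in\mathbb R^n$,*

$$(v^\top\widehat v_i)^2-\varphi(\ell_i)\,(v^\top v_i)^2\to0 .$$

When $g=0$, we have $e=1+\psi$ and $\kappa=1$, which gives the one-layer formulas of [WWF24].

To isolate the effect of weight tying, consider the one-layer network of width $N$ with activation $t\mapsto(bt+\sigma_\perp(\sqrt q\,t))/\sqrt{1-a}$. By Theorem 1 with $g=0$, its mean kernel is also asymptotic to $\Sigma/(1-a)$. We call it the *matched network*.

**Corollary 3.** *Suppose Assumptions 1–4 hold and $g>0$. The matched network has an $i$-th outlier if and only if $\varphi_0(\ell_i)>0$, and its squared alignment with $v_i$ then tends to $\varphi_0(\ell_i)$. If the DEQ network has this outlier, then*

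$$1-\varphi(\ell_i)>\frac{1-\varphi_0(\ell_i)}{(1-a)^2}.$$

*In particular, a spike with $0<\varphi_0(\ell_i)\le1-(1-a)^2$ is retained by the matched network and lost by the DEQ network.*

For fixed $\ell$ and $\gamma\to0$, the misalignment $1-\varphi_0$ is asymptotically proportional to $\gamma$, and $\kappa\to(1-a)^{-2}$. A very wide DEQ network thus has the alignment of a matched network of width $(1-a)^2N$. The same factor appears as the relative participation ratio of linear recurrent networks in [HS22].

**Corollary 4.** *Suppose Assumptions 1 and 3 hold, $b\ne0$ and $n/d\to\gamma_0\in(0,\infty)$. Let $X$ be obtained by normalizing the columns of $\sqrt{\eta/n}\,u\,y^\top+X'$. Here $u$ is a unit vector, $y\in\{\pm1\}^n$ contains the class labels, and $X'$ has i.i.d. $\mathcal N(0,1/d)$ entries independent of the weights. Set $\ell_1=b^2(1+\eta)(1+\gamma_0/\eta)+\rho^2$. Then $K$ has an outlier above its bulk if and only if $\eta>\sqrt{\gamma_0}$ and $\ell_1>\ell_c$. In that case*

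$$\frac1n(y^\top\widehat v_1)^2\to\varphi(\ell_1)\,\frac{\eta^2-\gamma_0}{\eta(\eta+\gamma_0)}\quad\text{in probability.}$$

## 3 Analysis of a nonlinear Gaussian matrix model

Theorem 1 rests on a general comparison result. Spaces of matrices carry the Frobenius inner product.

**Definition 5.** A finite family $(p_j)$ in a Euclidean space is *$B$-Bessel* if $\|\sum_jc_jp_j\|\le B\|c\|_2$ for all $c$. Equivalently, $\sum_j\langle p_j,u\rangle^2\le B^2\|u\|^2$ for all $u$.

**Assumption 5.** The vector $\omega$ is standard Gaussian, of any finite dimension, and $M(\omega)$ is a $C^2$ function with values in the real symmetric $m\times m$ matrices. At every point $\omega$:

(a) The family $(\partial_kM)_k$ is $B/\sqrt m$-Bessel.

(b) There are a $B/\sqrt m$-Bessel family of symmetric matrices $(A_j)$ and a $B$-Bessel family of vectors $(p_j)$, both depending on $\omega$, such that $\partial_k\partial_lM=\sum_j(p_j)_k(p_j)_l\,A_j$ for all $k,l$.

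Condition (a) is a Lipschitz bound. In a network, the index $j$ in (b) runs over the evaluations of the activation, and $p_j$ is the gradient of the corresponding pre-activation.

**Theorem 6.** *Suppose Assumption 5 holds, and let $M^{\mathrm g}$ be a Gaussian matrix with the same mean and covariance as $M$. For every $\varepsilon>0$ there are $c,m_0>0$, depending only on $B$ and $\varepsilon$, such that for $m\ge m_0$ and any coupling,*

$$\mathbb P\Big[\max_i|\lambda_i(M)-\lambda_i(M^{\mathrm g})|>\varepsilon\Big]\le e^{-cm}.$$

We apply this conditionally on $W$, so we also need the conditional covariance of the features. For $v\sim\mathcal N(0,I_N)$, define $y,h,R\in\mathbb R^N$ and two error matrices by

$$y=W\sigma(y)+v,\qquad h=\sigma(y),\qquad R=\sigma_\perp(y), \tag{5}$$

$$F_1=\mathbb E_v[Rv^\top],\qquad F_2=\mathbb E_v[RR^\top]-\rho^2I .$$

**Proposition 7.** *Under Assumptions 1 and 3, $\|F_1\|+\|F_2\|\to0$ in probability.*

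**Proof ideas.** We interpolate between $M$ and $M^{\mathrm g}$ and integrate by parts twice. The derivative of $\mathbb E\operatorname{Tr}f(\cdot)$ along the path is at most $Cm^{-1/2}$ times the expected number of eigenvalues in $\operatorname{supp}f'$. This bound can be iterated until it detects a single eigenvalue, which proves Theorem 6.

For Proposition 7, removing one neuron shows that $F_1$ and $F_2$ have bounded Frobenius norm. Symmetry then improves this to a vanishing operator norm. Since $\sigma$ is odd, both matrices are equivariant under signed permutations of the neurons. An equivariant polynomial of fixed degree must spread its Frobenius norm over order $N$ singular values, and a Lipschitz estimate reduces the problem to such polynomials.

### Organization of the Appendices

- Appendix A fixes notation and states the known results that we use.
- Appendix B proves Theorem 6.
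- Appendix C proves Proposition 7.
- Appendix D proves the results of Section 2.

## A Notations and background

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Constants $C,c>0$ do not depend on the dimensions. For a random scalar or vector $Y$, the notation $Y=O_*(t)$ means $(\mathbb E\|Y\|^p)^{1/p}\le C_pt$ for every finite $p$. By Hölder's inequality, such bounds multiply.

### A.1 Gaussian analysis

Let $\omega,\omega'$ be independent standard Gaussian vectors, and let $\omega_s=s\omega+\sqrt{1-s^2}\,\omega'$.

**(G1)** For Lipschitz $f_1,f_2$, we have $\operatorname{Cov}(f_1(\omega),f_2(\omega))=\int_0^1\mathbb E\langle\nabla f_1(\omega),\nabla f_2(\omega_s)\rangle\,ds$.

**(G2)** [Pis86] If $f$ is locally Lipschitz and $\nabla f=O_*(t)$, then $f-\mathbb Ef=O_*(t)$. If $f$ is $t$-Lipschitz, then $f-\mathbb Ef$ is sub-Gaussian with variance proxy $t^2$, and $f(\omega)-f(\omega_{\cos\vartheta})$ is sub-Gaussian with variance proxy $\vartheta^2t^2$. The last claim follows by integrating $\nabla f$ along the circular arc and applying Jensen's inequality.

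**(G3)** Let $Y\in\mathbb R^{N\times n}$. If $u^\top Yu'$ is centered and sub-Gaussian with variance proxy $t^2$ for all unit $u,u'$, then a net argument gives $\mathbb E\|Y\|\le Ct\sqrt{N+n}$.

We also use the following consequence of Cauchy–Schwarz, for any random vectors $Y,Y'$:

$$\|\mathbb E[Y{Y'}^\top]\|_F^2\le\mathbb E\|Y\|^2\cdot\|\mathbb E[Y'{Y'}^\top]\|. \tag{6}$$

### A.2 Linear random matrix models

**(R1)** [DS07] The spectral law of $(I-bW)(I-bW)^\top$ converges almost surely. The Stieltjes transform $\mathfrak m$ of the limit satisfies

$$\frac1{\mathfrak m(x)}=\frac1{1+a\mathfrak m(x)}-(1+a\mathfrak m(x))\,x .$$

Here the support is bounded away from zero, so this also holds near $x=0$. In particular, $N^{-1}\operatorname{Tr}SS^\top\to\mathfrak m(0)=1/(1-a)$.

**(R2)** (Separable covariance matrices; see [PS09].) Let $\Theta$ and $\Sigma$ be bounded positive semidefinite matrices of sizes $N$ and $n$, with limiting spectral laws $\pi$ and $\nu$. Let $Y=\Theta^{1/2}G\Sigma^{1/2}/\sqrt N$. Almost surely, the spectral law of $Y^\top Y$ converges to a law $\mu$, and for large real $z$,

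$$\tfrac1N\operatorname{Tr}\Theta(z-YY^\top)^{-1}\to\frac ez,\qquad \int\frac{d\mu(x)}{z-x}=\int\frac{d\nu(t)}{z-et}.$$

Here $e=\int\frac{t\,d\pi(t)}{1+\delta t}$ and $\delta=\gamma\int\frac{t\,d\nu(t)}{et-z}$, with $\delta\to0$ as $z\to\infty$.

**(R3)** [FSW21] A family of matrices *converges strongly* if the normalized traces and norms of all its $*$-polynomials converge to those of elements of a $C^*$-probability space with a faithful trace. A strongly convergent deterministic family remains so, almost surely, when independent GOE matrices are adjoined. In particular, the norm of a positive semidefinite polynomial in these matrices converges to the right edge of its limiting spectral law.

## B Proof of the comparison theorem

Throughout this appendix, $f$ is smooth, $f'$ has compact support, and $\Phi(M)=\operatorname{Tr}f(M)$. We write $\#(M,J)$ for the number of eigenvalues of $M$ in a set $J$.

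### B.1 A local bound for the third derivative

**Lemma 8.** *Let $(A_j),(A'_j),(A''_j)$ be $B/\sqrt m$-Bessel families of symmetric matrices. For every symmetric $M$,*

$$\Big|\sum_jD^3\Phi(M)[A_j,A_j',A_j'']\Big|\le\frac{3B^3\|f'''\|_\infty}{\sqrt m}\,\#(M,\operatorname{supp}f').$$

**Proof.** Work in an orthonormal eigenbasis $(u_i)$ of $M$. The Daleckii–Krein formula gives

$$D^3\Phi(M)[A,A',A'']=2\sum_{i,k,l}f'[\lambda_i,\lambda_k,\lambda_l]\,A_{li}A'_{ik}A''_{kl},$$

where $f'[\cdot,\cdot,\cdot]$ is the second divided difference of $f'$. This is at most $\|f'''\|_\infty/2$ in absolute value, and it vanishes unless one of its arguments lies in $\operatorname{supp}f'$.

Fix $i$ with $\lambda_i\in\operatorname{supp}f'$. The Bessel property gives $\|A''_j\|_F\le B/\sqrt m$ and

$$\sum_j\|A_ju_i\|^2=\sum_l\sum_j\langle A_j,u_lu_i^\top\rangle^2\le B^2,$$

and likewise for $A'_j$. By Cauchy–Schwarz,

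$$\sum_j\sum_{k,l}|(A_j)_{li}(A_j')_{ik}(A_j'')_{kl}|\le\sum_j\|A_ju_i\|\,\|A'_ju_i\|\,\|A''_j\|_F\le\frac{B^3}{\sqrt m}.$$

Sum over such $i$. The cases where $\lambda_k$ or $\lambda_l$ lies in $\operatorname{supp}f'$ are symmetric. ∎

### B.2 Interpolation

**Lemma 9.** *Suppose Assumption 5 holds, and let $O$ be an open set containing $\operatorname{supp}f'$. For a constant $C$ depending only on $B,f,O$,*

$$|\mathbb E\Phi(M)-\mathbb E\Phi(M^{\mathrm g})|\le Cm^{-1/2}\big(1+\mathbb E\,\#(M^{\mathrm g},O)\big).$$

**Proof.** Take $M^{\mathrm g}$ independent of $\omega$, write $\bar M=\mathbb EM$, and set

$$M_t=\bar M+\sqrt t\,(M-\bar M)+\sqrt{1-t}\,(M^{\mathrm g}-\bar M),\qquad \Gamma(\omega)=\int_0^1\mathbb E_{\omega'}\sum_k\partial_kM(\omega)\otimes\partial_kM(\omega_s)\,ds .$$

By (G1), $\mathbb E\Gamma$ is the covariance of $M$. Differentiate in $t\in(0,1)$. Apply (G1) to the term containing $M-\bar M$, and Gaussian integration by parts to the term containing $M^{\mathrm g}-\bar M$. This gives

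$$\frac d{dt}\mathbb E\Phi(M_t)=\frac12\,\mathbb E\big\langle D^2\Phi(M_t),\,\Gamma-\mathbb E\Gamma\big\rangle .$$

Given $M^{\mathrm g}$, the right side is a sum of covariances of Lipschitz functions of $\omega$. A second use of (G1) gives

$$\frac d{dt}\mathbb E\Phi(M_t)=\frac{\sqrt t}2\int_0^1\mathbb E\sum_l\big\langle D^3\Phi(M_t),\,\partial_lM(\omega)\otimes(\partial_l\Gamma)(\omega_u)\big\rangle\,du .$$

Expand $\partial_l\Gamma$ by the product rule. Since $D^3\Phi$ is symmetric, the right side is an average, with total weight at most one, of terms

$$\sum_{k,l}D^3\Phi(M_t)\big[\partial_k\partial_lM(\omega^1),\partial_kM(\omega^2),\partial_lM(\omega^3)\big]=\sum_jD^3\Phi(M_t)\big[A_j,\partial_{p_j}M(\omega^2),\partial_{p_j}M(\omega^3)\big].$$

Here $\omega^1,\omega^2,\omega^3$ are three points, $(A_j)$ and $(p_j)$ are the families at $\omega^1$, and $\partial_p$ is a directional derivative. The families $(\partial_{p_j}M)_j$ are $B^2/\sqrt m$-Bessel, so Lemma 8 yields

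$$\Big|\frac d{dt}\mathbb E\operatorname{Tr}f(M_t)\Big|\le C\,\|f'''\|_\infty\,m^{-1/2}\,\mathbb E\,\#(M_t,\operatorname{supp}f'). \tag{7}$$

Choose compact sets $\operatorname{supp}f'=J_0\subset J_1\subset J_2\subset O$ and smooth functions $\chi_1,\chi_2$ with $\mathbf 1_{J_{i-1}}\le\chi_i\le\mathbf 1_{J_i}$. Let $N_i=\sup_t\mathbb E\,\#(M_t,J_i)$. Applying (7) to $\chi_i$ gives

$$N_{i-1}\le\mathbb E\,\#(M^{\mathrm g},O)+Cm^{-1/2}N_i\qquad(i=1,2).$$

Since $N_2\le m$, we get $N_0\le C(1+\mathbb E\,\#(M^{\mathrm g},O))$. Integrating (7) for $f$ finishes the proof. ∎

### B.3 Matching the ordered eigenvalues

**Proof of Theorem 6.** The map $M$ is $B/\sqrt m$-Lipschitz. By the Poincaré inequality, its covariance has norm at most $B^2/m$, so $M^{\mathrm g}$ is also a $B/\sqrt m$-Lipschitz image of a standard Gaussian vector. By (G2), with probability at least $1-e^{-cm}$, every ordered eigenvalue of either matrix is within $\varepsilon/10$ of its mean. It remains to compare the means.

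Let $n(x)=|\{i:\mathbb E\lambda_i(M)>x\}|$, and define $n^{\mathrm g}(x)$ in the same way. Fix a smooth nondecreasing $f$ that equals $0$ below $0.4\varepsilon$ and $1$ above $0.6\varepsilon$, and let $O=(0.2\varepsilon,0.8\varepsilon)$. The matrix $M-xI$ satisfies Assumption 5 with the same $B$. Lemma 9 and the concentration above therefore give, for large $m$ and all $x\in\mathbb R$,

$$n(x+\varepsilon)\le n^{\mathrm g}(x)+Cm^{-1/2}\big(n^{\mathrm g}(x)-n^{\mathrm g}(x+\varepsilon)\big)+\tfrac12. \tag{8}$$

Suppose that $\mathbb E\lambda_k(M)>x_0+3\varepsilon$, where $x_0=\mathbb E\lambda_k(M^{\mathrm g})$. Set $d_j=k-n^{\mathrm g}(x_0+j\varepsilon)$, so that $1\le d_0\le\dots\le d_3\le m$. At $x=x_0+j\varepsilon$ with $j=0,1,2$, the left side of (8) is at least $k$. Hence

$$d_j/2\le d_j-\tfrac12\le Cm^{-1/2}d_{j+1}.$$

This gives $d_3\ge(\sqrt m/(2C))^3>m$ for large $m$, a contradiction. Applying the same argument to $-M$, we obtain $|\mathbb E\lambda_k(M)-\mathbb E\lambda_k(M^{\mathrm g})|\le3\varepsilon$ for all $k$. Replacing $\varepsilon$ by $\varepsilon/4$ proves the theorem. ∎

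## C Analysis of the feature covariance

In (5), we replace $W$ by its Frobenius projection onto the convex set $\{\|W\|\le\bar w\}$. This projection is 1-Lipschitz and commutes with orthogonal conjugation. It changes $W$ with probability at most $e^{-cN}$. All variables below have polynomially bounded moments, so this event does not affect any $O_*$ estimate.

For fixed $W$, the maps from $v$ to $y$, $h$ and $R$ are odd and $C$-Lipschitz. These vectors are therefore centered, have norm at most $C\|v\|$, and have covariances of bounded norm. Let primes denote an independent copy of $v$, with the same $W$. Conditioning on $v'$ and using (G2) gives

$$\langle v,v'\rangle,\ \langle h,h'\rangle,\ \langle R,R'\rangle=O_*(\sqrt N). \tag{9}$$

For a signed permutation matrix $P$, replacing $(W,v)$ by $(PWP^\top,Pv)$ replaces $y$ by $Py$, because $\sigma$ is odd. Hence

$$F_j(PWP^\top)=PF_j(W)P^\top\qquad(j=1,2). \tag{10}$$

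### C.1 Removing one neuron

Decompose the Gaussian matrix and vector as

$$W=\begin{pmatrix}W_{11}&w^\top\\ \mathbf c&W^\circ\end{pmatrix},\qquad v=\begin{pmatrix}v_1\\ v^\circ\end{pmatrix}.$$

Let $y^\circ,h^\circ,R^\circ$ solve (5) for $(W^\circ,v^\circ)$, with $W^\circ$ projected in the same way. They are independent of $(W_{11},w,\mathbf c,v_1)$, and they satisfy (9). Define

$$D^\circ=\operatorname{diag}\sigma'(y^\circ),\qquad T^\circ=(I-W^\circ D^\circ)^{-1},\qquad J^\circ=\frac{\partial R^\circ}{\partial v^\circ}=(D^\circ-bI)T^\circ,$$

$$\zeta=v_1+w^\top h^\circ,\qquad q^\circ=1+g^2\|h^\circ\|^2/N .$$

Given $(W^\circ,v^\circ)$, the variable $\zeta$ has law $\mathcal N(0,q^\circ)$.

**Lemma 10.** *We have $q^\circ=q+O_*(N^{-1/2})$ and, in Euclidean norm,*

$$R=\begin{pmatrix}\sigma_\perp(\zeta)\\ R^\circ+\sigma(\zeta)J^\circ\mathbf c\end{pmatrix}+O_*(N^{-1/2}). \tag{11}$$

**Proof.** Let $\delta=\sigma(\zeta)T^\circ\mathbf c$. The coordinates of $T^\circ\mathbf c$ are conditionally Gaussian with variance at most $C/N$, and $\zeta=O_*(1)$. Thus $\delta=O_*(1)$ and $\|\delta\|_4^2=O_*(N^{-1/2})$. By Taylor's theorem,

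$$\epsilon:=\sigma(y^\circ+\delta)-h^\circ-D^\circ\delta=O_*(N^{-1/2}).$$

Let $\check y=(\zeta,\,y^\circ+\delta)$. On the event $\|W\|\le\bar w$, we have

$$\check y-W\sigma(\check y)-v=-\begin{pmatrix}W_{11}\sigma(\zeta)+\sigma(\zeta)\,w^\top D^\circ T^\circ\mathbf c+w^\top\epsilon\\ W^\circ\epsilon\end{pmatrix}.$$

This is $O_*(N^{-1/2})$, since $w$ is independent of $D^\circ T^\circ\mathbf c$. By contraction, $y=\check y+O_*(N^{-1/2})$. Applying $\sigma_\perp$ gives (11).

Next, let $\widehat q=1+g^2\|h\|^2/N$, and write $W=gZ/\sqrt N$ with $Z$ standard Gaussian. A perturbation $(\dot W,\dot v)$ changes $h$ to first order by at most $C(\|\dot W\|_F\|h\|+\|\dot v\|)$. The gradient of $\widehat q$ in $(Z,v)$ is therefore at most $C(\|v\|^2N^{-3/2}+\|v\|N^{-1})$. By (G2), $\widehat q=\mathbb E\widehat q+O_*(N^{-1/2})$.

Since $h-(0,h^\circ)=O_*(1)$, we also have $q^\circ=\widehat q+O_*(N^{-1/2})$. By exchangeability of the neurons,

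$$\mathbb E\widehat q=1+g^2\,\mathbb E\sigma(y_1)^2=\mathbb E\Psi(q^\circ)+O(N^{-1/2})=\Psi(\mathbb E\widehat q)+O(N^{-1/2}).$$

As $\Psi$ is a contraction, $\mathbb E\widehat q=q+O(N^{-1/2})$. ∎

**Lemma 11.** *We have $\mathbb E\|F_1\|_F^2+\mathbb E\|F_2\|_F^2\le C$.*

**Proof.** Let $Y$ be a vector-valued function of $(W^\circ,\mathbf c,v^\circ)$, and let $f$ be a scalar function. Writing the square with two copies of $v$ gives

$$\mathbb E\big\|\mathbb E_v[f(\zeta)Y]\big\|^2=\mathbb E\big[k_f\,\langle Y,Y'\rangle\big],\qquad k_f=\mathbb E_{w,v_1,v_1'}[f(\zeta)f(\zeta')]. \tag{12}$$

In the last expectation, $(\zeta,\zeta')$ is Gaussian with variances $q^\circ,q^{\circ\prime}$. By (9), its correlation is $\varrho=O_*(N^{-1/2})$. Let $f_j(s)$ be the $j$-th orthonormal Hermite coefficient of $f(\sqrt s\,\cdot)$. Mehler's formula gives

$$k_f=\sum_{j\ge0}f_j(q^\circ)f_j(q^{\circ\prime})\,\varrho^j .$$

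We only use functions $f$ whose derivative grows at most linearly. For these, Lemma 10 gives $f_j(q^\circ)=f_j(q)+O_*(N^{-1/2})$. By Cauchy–Schwarz, the part of the sum over $j\ge j_0$ is $O_*(N^{-j_0/2})$. There are two cases.

- **Odd case.** For $f=\sigma_\perp$, the even coefficients vanish, and $f_1(q)=0$ by the choice of $b$. Hence $k_f=O_*(N^{-3/2})$. By (9), the quantity (12) is $O(N^{-1})$ for $Y=v^\circ$ and for $Y=R^\circ$.
- **Even case.** For $f\in\{\sigma_\perp',\ \sigma_\perp^2-\rho^2,\ \sigma_\perp\sigma-\rho^2\}$, the odd coefficients vanish and $f_0(q)=0$. Hence $k_f=O_*(N^{-1})$, and (12) is $O(N^{-1})$ whenever $Y=O_*(1)$.

By (10), it suffices to show that the first rows of $F_1$ and $F_2$ have mean squared norm $O(N^{-1})$. By (6) and (11), we may replace the factor $R_1$ in these rows by $\sigma_\perp(\zeta)$.

For $F_1$, the diagonal entry becomes $\mathbb E_v[\sigma_\perp(\zeta)v_1]=\mathbb E_v\sigma'_\perp(\zeta)$, which is covered by the even case. The other entries form $\mathbb E_v[\sigma_\perp(\zeta)v^\circ]$, which is covered by the odd case. Thus $\mathbb E\|F_1\|_F^2\le C$.

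For $F_2$, substitute (11) for the second factor as well. The diagonal entry becomes $\mathbb E_v[\sigma_\perp(\zeta)^2-\rho^2]$, which is covered by the even case. The other entries form

$$\mathbb E_v[\sigma_\perp(\zeta)R^\circ]+\mathbb E_v\big[(\sigma_\perp(\zeta)\sigma(\zeta)-\rho^2)J^\circ\mathbf c\big]+\rho^2\,\mathbb E_v[J^\circ]\,\mathbf c .$$

The first two terms are covered by the odd and even cases. For the third, integration by parts gives $\mathbb E_vJ^\circ=\mathbb E_v[R^\circ v^{\circ\top}]$. By (6) and (11), this differs from the lower right block of $F_1$ by a matrix with bounded mean squared Frobenius norm. Since $\mathbf c$ is independent of $\mathbb E_vJ^\circ$,

$$\mathbb E\|\mathbb E_v[J^\circ]\mathbf c\|^2=\frac{g^2}N\,\mathbb E\|\mathbb E_vJ^\circ\|_F^2=O(N^{-1}).\qquad∎$$

### C.2 From the Frobenius norm to the operator norm

**Lemma 12.** *Let $Z\in\mathbb R^{N\times N}$ be standard Gaussian, and let $F(Z)\in\mathbb R^{N\times N}$ satisfy:*

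*(i) $F(PZP^\top)=PF(Z)P^\top$ for all signed permutation matrices $P$;*

*(ii) $u^\top F(\cdot)\,u'$ is $C/\sqrt N$-Lipschitz for all unit $u,u'$;*

*(iii) $\mathbb E\|F\|_F^2\le C$.*

*Then $\mathbb E\|F\|\to0$ as $N\to\infty$.*

**Proof.** Let $F=\sum_{k\ge0}F^{(k)}$ be the Wiener chaos expansion. Fix $k$ and take $N>2k+1$. The coefficients of $F^{(k)}$ form a tensor $\mathsf t\in(\mathbb R^N)^{\otimes(2k+2)}$, with two matrix indices and $k$ symmetric slots of two indices each. We have $\mathbb E\|F^{(k)}\|_F^2=k!\,\|\mathsf t\|_F^2$. By (i) and uniqueness of the expansion, $\mathsf t$ is invariant under $P^{\otimes(2k+2)}$.

*Flattenings.* Arrange $\mathsf t$ as a matrix $\mathsf T$ whose rows are labeled by an odd number $j$ of its indices. Then $\mathsf T\mathsf T^\top$ commutes with every $P^{\otimes j}$. For $I\subset[N]$, let $\mathcal V_I$ be the span of the standard basis tensors in which exactly the values in $I$ occur an odd number of times. If $\mathcal V_I\neq0$, then $|I|$ is odd and at most $j$, so $1\le|I|<N$.

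The spaces $\mathcal V_I$ are the joint eigenspaces of the sign changes, so $\mathsf T\mathsf T^\top$ preserves them. Permutations identify its restrictions to all $\mathcal V_I$ with the same $|I|$. Its top eigenvalue therefore has multiplicity at least $\binom N{|I|}\ge N$ for some such $I$, and

$$\|\mathsf T\|\le\|\mathsf t\|_F/\sqrt N. \tag{13}$$

*Fixed degree.* Apply Wick's formula to

$$\mathbb E\operatorname{Tr}\big(F^{(k)}F^{(k)\top}\big)^2=\sum_{i,l,i',l'}\mathbb E\big[F^{(k)}_{il}F^{(k)}_{i'l}F^{(k)}_{i'l'}F^{(k)}_{il'}\big].$$

The result is a sum of contractions of four copies of $\mathsf t$, one for each pairing of the $4k$ slots with no pair inside a copy. The number of these pairings is $\mathbb E\,\mathrm{He}_k(\xi)^4$, which is at most $9^k(k!)^2$ by hypercontractivity.

In any such pairing, the first two copies share the index $l$ and some whole slots, hence an odd number of indices. By (13), contracting these two copies gives a tensor of norm at most $\|\mathsf t\|_F^2/\sqrt N$. The same holds for the last two copies. The full contraction is an inner product of the two resulting tensors, so it is at most $\|\mathsf t\|_F^4/N$. With (iii), this gives

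$$\mathbb E\|F^{(k)}\|\le C\,3^{k/2}N^{-1/4}.$$

*Smoothing.* Let $Z'$ be an independent copy of $Z$, and let $\vartheta\in(0,1)$. By (ii), (G2) and (G3),

$$\mathbb E\|F(Z)-F(Z\cos\vartheta+Z'\sin\vartheta)\|\le C\vartheta .$$

The average of the second matrix over $Z'$ is $\sum_k(\cos\vartheta)^kF^{(k)}(Z)$. We bound the terms with $k\le k_0$ as above, and the sum of the others in Frobenius norm by (iii). This yields

$$\mathbb E\|F\|\le C\vartheta+C\,3^{k_0/2}N^{-1/4}+C(\cos\vartheta)^{k_0}.$$

Let $N\to\infty$, then $k_0\to\infty$, and then $\vartheta\to0$. ∎

**Proof of Proposition 7.** Write $W=gZ/\sqrt N$, and apply Lemma 12 to $F_1$ and $F_2$. Conditions (i) and (iii) are (10) and Lemma 11.

For (ii), the gradient of $u^\top R$ in $W$ is $(J^\top u)h^\top$, where $J=\partial R/\partial v$ has bounded norm. The gradient of $u^\top F_ju'$ is therefore a sum of at most two terms $\mathbb E_v[Yh^\top]$, with $Y$ among $(u'^\top v)J^\top u$, $(u'^\top R)J^\top u$ and $(u^\top R)J^\top u'$. Each has $\mathbb E_v\|Y\|^2\le C$, so (6) bounds the gradient by $C$ on $\{\|W\|\le\bar w\}$. Composing with the projection and with $Z\mapsto gZ/\sqrt N$ gives (ii). ∎

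## D Proofs for the equilibrium CK

### D.1 Linear equivalence

**Proof of Theorem 1.** Condition on $W$ with $\|W\|\le\bar w$, so that $\|S\|\le(1-\bar wL)^{-1}$. After adding a multiple of the identity, we may assume $Q\succeq0$.

*Step 1: comparison with a Gaussian matrix.* Let $y_\alpha$ be the $\alpha$-th column of $WH+UX$, with entries $y_{i\alpha}$, and let $D_\alpha=\operatorname{diag}\sigma'(y_\alpha)$. By the implicit function theorem, $H$ is a $C^2$ function of $U$. Differentiating (1) in a direction $\dot U$ gives

$$\dot y_\alpha=(I-WD_\alpha)^{-1}\dot Ux_\alpha,\qquad \dot h_\alpha=D_\alpha\dot y_\alpha .$$

Since $\sum_\alpha\|\dot Ux_\alpha\|^2\le\|K_0\|\,\|\dot U\|_F^2$, the gradients $p_{i\alpha}=\nabla_Uy_{i\alpha}$ form a $C$-Bessel family. So do the partial derivatives of $H$. Differentiating again,

$$D^2H[\dot U,\dot U']=\sum_{i,\alpha}\langle p_{i\alpha},\dot U\rangle\langle p_{i\alpha},\dot U'\rangle\,A_{i\alpha},\qquad A_{i\alpha}=\sigma''(y_{i\alpha})\,(I-D_\alpha W)^{-1}\mathbf e_i\mathbf e_\alpha^\top,$$

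where $\mathbf e_i,\mathbf e_\alpha$ are standard basis vectors. The family $(A_{i\alpha})$ is $C$-Bessel, because it is the image of the standard basis under a linear map acting boundedly on each column. Hence

$$M=\begin{pmatrix}0&\mathcal H\\ \mathcal H^\top&0\end{pmatrix},\qquad \mathcal H=\begin{pmatrix}H/\sqrt N\\ Q^{1/2}\end{pmatrix}$$

satisfies Assumption 5 with $m=N+2n$, uniformly in $W$. Since $H$ is odd in $U$, it is centered. By Theorem 6, replacing $H$ by a centered Gaussian matrix $H^{\mathrm g}$ with the same conditional covariance changes the singular values of $\mathcal H$ by $o_{\mathbb P}(1)$, uniformly in their index.

*Step 2: the covariance.* Let $V_\alpha=Ux_\alpha$, and view $R$ in (5) as a function of $v$. Equation (1) is equivalent to

$$h_\alpha=S\big(bV_\alpha+R(V_\alpha)\big).$$

The function $R$ is odd, and its first chaos component is $F_1v$. Let $C_k\succeq0$ be the covariance of its $k$-th chaos component, so that $\sum_{k\ge3}C_k=\rho^2I+F_2-F_1F_1^\top$.

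Each $V_\alpha$ is standard Gaussian, and $\mathbb E[V_\alpha V_\beta^\top]=(K_0)_{\alpha\beta}I$. By Mehler's formula, the covariance of $S^{-1}H$ is

$$\mathcal C=K_0\otimes(bI+F_1)(bI+F_1)^\top+\sum_{k\ge3}K_0^{\odot k}\otimes C_k,$$

where $K_0^{\odot k}$ is the entrywise power. For $k\ge3$,

$$\|K_0^{\odot k}-I\|\le\max_\alpha\sum_{\beta\ne\alpha}|(K_0)_{\alpha\beta}|^3\le\tau_n\|K_0\|^2 .$$

The $C_k$ are positive semidefinite with bounded sum. Proposition 7 therefore gives

$$\delta_n:=\|\mathcal C-\Sigma\otimes I\|\le C\big(\tau_n+\|F_1\|+\|F_2\|\big)\to0\quad\text{in probability.} \tag{14}$$

*Step 3: coupling.* Realize $H^{\mathrm g}=S\,\mathcal C^{1/2}(G)$, where $\mathcal C^{1/2}$ acts on $\mathbb R^{N\times n}$. We have $\|\mathcal C^{1/2}-(\Sigma\otimes I)^{1/2}\|\le\sqrt{\delta_n}$, so (G3) gives

$$\mathbb E_G\|H^{\mathrm g}-\widetilde H\|\le C\sqrt{\delta_nN}.$$

By Weyl's inequality, we may replace $H^{\mathrm g}$ by $\widetilde H$ in Step 1. The resulting singular values are bounded with probability tending to one. Squaring them proves the first claim.

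Finally, (14) gives $v^\top\mathbb E[K\mid W]v=N^{-1}\operatorname{Tr}(SS^\top)\,v^\top\Sigma v+O(\delta_n)$, uniformly over unit $v$. The second claim follows from (R1). ∎

### D.2 Analysis of outliers

**Lemma 13.** *We have $\varphi(\ell)=\ell z'(\ell)/z(\ell)$ and $\kappa\ge(1-a)^{-2}$, with strict inequality if $a>0$. The set where $\varphi$ is defined and positive is a half-line $(\ell_c,\infty)$. If $\ell_c>\nu_+$, then $\varphi(\ell)\to0$ as $\ell\downarrow\ell_c$.*

**Proof.** The number $e$ in (2) is the root of

$$\psi\,(1+ae)^2=(1-a)e-1 \tag{15}$$

that equals $1/(1-a)$ at $\psi=0$. Implicit differentiation gives $de/d\psi=(1+ae)^2/\Delta$. Equation (15) also gives $(1+\psi)(1+ae)^2=e(1+a+a^2e)$. Hence $d\log e/d\psi=\kappa/(1+\psi)$. Since $\ell\psi'(\ell)=-(\psi+\psi_2)$, we obtain

$$\frac{\ell z'(\ell)}{z(\ell)}=1-\kappa\,\frac{\psi+\psi_2}{1+\psi}=\varphi(\ell).$$

As a function of $\psi$, $\kappa$ equals $(1-a)^{-2}$ at zero and is nondecreasing, strictly so if $a>0$.

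If $\varphi(\ell)>0$, then $\varphi_0(\ell)>0$. To the right of such an $\ell$, both $\kappa$ and $1-\varphi_0$ are positive and nonincreasing, so $\varphi$ stays positive. Also $\varphi\to1$ at infinity, which proves the half-line claim. If $\ell_c>\nu_+$, then $\Delta$ cannot vanish at $\ell_c$, since that would force $\varphi\to-\infty$. Thus $\varphi$ is continuous at $\ell_c$ and vanishes there. ∎

**Proof of Theorem 2.** We first treat $\widetilde K$, by the determinant method for finite-rank perturbations [BN12]. Work in an eigenbasis of $\Sigma$, and split $\widetilde H/\sqrt N=[Y_r,Y_0]$ into the $r$ spike columns and the rest. The two blocks are independent given $W$.

*Step 1: the bulk.* Apply (R2) conditionally on $W$, with $\Theta=SS^\top$. The spectral law of $Y_0^\top Y_0$, and hence that of $\widetilde K$, converges to some $\mu$. Let $z_*$ be its right edge.

The matrices $W$ and $G$ are multiples of disjoint off-diagonal blocks of one GOE matrix. The block projections, the partial isometry between the two blocks of size $N$, and the bulk part of $\Sigma$ converge strongly by Assumption 4. The Neumann series approximates $S$ in norm by polynomials in $W$. Thus (R3) gives $\|Y_0\|^2\to z_*$.

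By (R2) and Vitali's theorem, $N^{-1}\operatorname{Tr}\Theta(z-Y_0Y_0^\top)^{-1}$ converges locally uniformly on $\operatorname{Re}z>z_*$. The limit has the form $s(z)=\int(z-x)^{-1}d\varsigma(x)$ for a nonzero positive measure $\varsigma$ on $[0,z_*]$. So $\Lambda=1/s$ is analytic on $(z_*,\infty)$ with $\Lambda'>0$, and its range there is a half-line $(\ell_*,\infty)$.

For large $z$, the quantities in (R2) satisfy $\Lambda(z)=z/e$, $e=\mathfrak m(-\delta)$ and $\delta e=-\psi(\Lambda(z))$. Substituting these into (R1) gives (15), with $e\to1/(1-a)$ as $z\to\infty$. Therefore $\Lambda^{-1}$ agrees with the function $z(\cdot)$ of (3) at large arguments, and (R2) gives (4). By analytic continuation, $\Lambda^{-1}=z(\cdot)$ on $(\max(\ell_*,\ell_c),\infty)$.

*Step 2: the threshold.* We show that $\ell_*=\ell_c$, which also gives $z_*=z_+$. By Stieltjes inversion, the transform of a positive measure has no real-analytic continuation across the right edge of its support.

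- If $\ell_*<\nu_+$, then the left side of (4), with $\Lambda^{-1}(\ell)$ in place of $z(\ell)$, continues the right side across $\nu_+$. Hence $\ell_*\ge\nu_+$.
- If $\ell_*>\ell_c$, then $z(\cdot)$ has an analytic inverse near $z(\ell_*)=z_*$. The right side of (4) then continues the left side across $z_*$. Hence $\ell_*\le\ell_c$.
- If $\ell_*<\ell_c$, then $\ell_c>\nu_+$, and Lemma 13 gives $(\Lambda^{-1})'(\ell_c)=0$. This is impossible, since $\Lambda$ is differentiable.

*Step 3: the spikes.* The Schur complement of the bulk block of $z-\widetilde K$ is

$$\mathcal S(z)=z\big(I_r-Y_r^\top(z-Y_0Y_0^\top)^{-1}Y_r\big).$$

Given $(W,Y_0)$, the columns of $Y_r$ are independent centered Gaussian vectors with covariances $(\ell_i+o(1))\Theta/N$. By concentration of Gaussian quadratic forms,

$$\mathcal S(z)\to z\operatorname{diag}\big(1-\ell_i/\Lambda(z)\big)_{i\le r},$$

locally uniformly on $\operatorname{Re}z>z_*$. In this region, the determinant of the limit has exactly the simple zeros $z(\ell_i)$, $i\in\mathcal I$. Since $\|\widetilde K\|$ is bounded, Hurwitz's theorem identifies all eigenvalues that stay above $z_*$. Together with weak convergence, this gives (b) for $\widetilde K$.

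Let $\widetilde v=(\widetilde v_r,\widetilde v_0)$ be a unit eigenvector for $\widetilde\lambda=\lambda_i(\widetilde K)$, where $i\in\mathcal I$. The upper left block of $(z-\widetilde K)^{-1}$ is $\mathcal S(z)^{-1}$. Integrating it around $z(\ell_i)$ gives

$$\widetilde v_r\widetilde v_r^\top\to\frac{\ell_iz'(\ell_i)}{z(\ell_i)}\,\mathbf e_i\mathbf e_i^\top=\varphi(\ell_i)\,\mathbf e_i\mathbf e_i^\top .$$

The other component is $\widetilde v_0=(\widetilde\lambda-Y_0^\top Y_0)^{-1}Y_0^\top Y_r\widetilde v_r$. For a deterministic bounded vector $u$, the entries of $u^\top(z-Y_0^\top Y_0)^{-1}Y_0^\top Y_r$ are conditionally centered with variance $O(1/N)$. They are also Lipschitz in $z$ near $z(\ell_i)$, so they tend to zero uniformly there. Hence $u^\top\widetilde v_0\to0$, which gives (c) for $\widetilde K$.

*Step 4: transfer to $K$.* Parts (a) and (b) follow from Theorem 1 with $Q=0$. For $i\in\mathcal I$, the $i$-th eigenvalue of each matrix is simple and separated from the others by a fixed gap, with probability tending to one. For small fixed $t>0$, first-order perturbation theory then gives

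$$\lambda_i(K+tvv^\top)=\lambda_i(K)+t\,(v^\top\widehat v_i)^2+O(t^2),$$

and likewise for $\widetilde K$. Theorem 1 with $Q=tvv^\top$ yields $|(v^\top\widehat v_i)^2-(v^\top\widetilde v)^2|\le Ct+o_{\mathbb P}(1)$. Letting $t\to0$ proves (c). ∎

### D.3 The corollaries

**Proof of Corollary 3.** The matched network is the case $g=0$, with parameters $b/\sqrt{1-a}$ and $\rho/\sqrt{1-a}$. This rescales $\nu$ and the $\ell_i$ by the same factor, which leaves $\varphi_0(\ell_i)$ unchanged. Theorem 2 gives the first claim. The other claims follow from (3) and the bound $\kappa>(1-a)^{-2}$. ∎

**Proof of Corollary 4.** Almost surely, the column norms before normalization tend to one uniformly, and the inner products of distinct columns tend to zero uniformly. Normalization therefore changes $K_0$ by $o(1)$ in operator norm, and Assumption 2 holds.

By [BN12] and the convergence of the extreme eigenvalues of Wishart matrices, Assumption 4 holds with $\mu_0$ the Marchenko–Pastur law. We have $r=0$ if $\eta\le\sqrt{\gamma_0}$. Otherwise $r=1$, with

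$$\theta_1=(1+\eta)(1+\gamma_0/\eta),\qquad \frac1n(y^\top v_1)^2\to\frac{\eta^2-\gamma_0}{\eta(\eta+\gamma_0)} .$$

Apply Theorem 2 conditionally on $X$, with $v=y/\sqrt n$. ∎
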